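# Functional Momentum for Policy Mirror Descent: An Exact Criterion for Unconditional Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional momentum replaces the critic in Policy Mirror Descent (PMD) by a linear combination of present and past critics. Plain PMD converges on every Markov decision process (MDP), whatever the step size. We ask which combinations keep this property. For the entropic mirror map with constant or geometrically growing step sizes, the answer is an exact sign test on two power series. A method that passes converges at a rate independent of the number of states. A method that fails has an MDP on which, from the uniform policy and with an exact critic, it stays a constant fraction of the value range from optimal forever. With a constant step size, heavy-ball and Nesterov momentum pass, and the optimistic update of Chelu and Precup fails. That update can cycle at every discount factor above $2/3$, although it always converges below $2-\sqrt2$. Adding enough heavy-ball inertia repairs it.

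## 1 Introduction

Policy Mirror Descent alternates between evaluating a policy and taking a regularized greedy step at every state. Unlike most first-order methods, it has no step-size restriction. With the entropic mirror map it converges for every constant step size (Agarwal et al., 2021), and growing step sizes give a linear rate (Xiao, 2022; Johnson et al., 2023).

**Motivation** Chelu & Precup (2024) propose applying momentum to the policy itself, in the dual space, instead of to its parameters. Their practical method, PMD(+mom), adds a multiple of $Q_t-Q_{t-1}$ to the critic $Q_t$. They test it numerically and leave its convergence unanalyzed. It is one of many ways to reuse past critics, which raises a design question: *which forms of functional momentum keep the unconditional convergence of PMD?*

**In this work,** we answer this question for time-invariant linear momentum with fading memory. With a constant step size, the safe methods are exactly the inertial ones: they repeat earlier *steps*, with nonnegative weights that do not increase with age. Extrapolating the *critic* alone is never safe. This reverses the familiar picture from zero-sum games, where optimism stabilizes learning and positive inertia does not (Daskalakis & Panageas, 2019; Gidel et al., 2019).

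**Contributions**

- We give a necessary and sufficient condition for unconditional convergence (Thm. 4.2).
- When it holds, we prove a guarantee that is independent of the number of states and tolerates an inexact critic (Thm. 4.3). When it fails, we construct an MDP on which the method cycles (Thm. 4.4).
- We show that PMD(+mom) can fail to converge, bracket its critical discount factor, and determine how much inertia repairs it (Sec. 5).

**Outline** Sections 2 and 3 give context and notation. Section 4 states the criterion, and Section 5 applies it. Proofs are in Appendix B.

## 2 Related Work

**Memory in policy optimization** Nanda & Chen (2026) write PMD as a smoothed greedy step on a running average of critics, and prove convergence through monotone improvement. We use the same representation, but general momentum does not improve monotonically. Davey et al. (2025) truncate the average in an entropy-regularized problem, and prove convergence when the window is long enough relative to the discount factor. Wang et al. (2026) study natural policy gradient with moving-average momentum in RL with verifiable rewards. Goyal & Grand-Clément (2023) apply momentum to value iteration, and Protopapas & Barakat (2024) accelerate PMD by lookahead. Each of these works treats particular methods. We know of no earlier exact criterion, and no earlier counterexample for PMD(+mom).

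**Ideas we build on** Our sufficiency proof extends the observation that follow-the-regularized-leader has nonnegative regret (Gofer & Mansour, 2016; Guzmán et al., 2021). Its sign pattern is that of the multipliers of Zames & Falb (1968) and Willems & Brockett (1968), used in optimization by Lessard et al. (2016). Prescribing a cycle and then fitting an instance to it is the strategy of Goujaud et al. (2023) for convex functions. Our start-up device adapts the slow chains used in lower bounds for PMD (Johnson et al., 2023).

**Limitations & Future Work** We treat exact entropic proximal steps with prescribed step sizes. The adaptive rule of Chelu & Precup, which multiplies a geometric schedule by a policy-dependent divergence, is not covered. Our counterexamples are designed instances, and for constant steps their transitions are tuned to the step size. We do not claim that safe momentum is faster than PMD. The exact critical discount factor of PMD(+mom) remains open.

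## 3 Background & Preliminaries

**RL** An MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, rewards $r\in[0,1]$ and a discount factor $\gamma<1$. Put $H=1/(1-\gamma)$ and $L=\log|\mathcal A|$. The values of a policy solve $Q_\pi=r+\gamma PV_\pi$ and $V_\pi=\langle\pi,Q_\pi\rangle$, where inner products run over the actions at each state. The Bellman operators are $\mathcal T_\pi W=\langle\pi,r+\gamma PW\rangle$ and $\mathcal TW=\max_\pi\mathcal T_\pi W$. For iterates $\pi_t$ we write $Q_t$, $V_t$ and $e_t=\|V^*-V_t\|_\infty$.

**PMD** Given directions $d_t$, entropic PMD starts from the uniform policy $\pi_0$ and sets

$$\pi_{t+1}(s)=\operatorname*{argmin}_{\pi\in\Delta(\mathcal A)}\ -\langle d_t(s),\pi\rangle+\eta_{t+1}^{-1}\,\mathrm{KL}(\pi\,\|\,\pi_t(s)).\tag{1}$$

We take $\eta_t=\eta\lambda^{-t}$, with $\eta>0$ and $\lambda\in(0,1]$. Thus $\lambda=1$ is a constant step size. Plain PMD has $d_t=Q_t$. PMD(+mom) has

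$$d_t=Q_t+\frac{\eta_t}{\eta_{t+1}}(Q_t-Q_{t-1})=(1+\lambda)Q_t-\lambda Q_{t-1}.$$

Critics with negative index are taken to be zero.

## 4 Which Momentum Is Safe?

**Momentum as a filter** We allow any fixed combination of past critics whose memory fades.

**Definition 4.1.** A *filter* is a real sequence $(b_j)_{j\ge0}$ with $b_j=O(\varrho^j)$ for some $\varrho\in(0,1)$, whose partial sums $B_t=b_0+\dots+b_t$ satisfy $\inf_tB_t>0$. The method PMD($b$) is (1) with $d_t=\sum_{j=0}^tb_jQ_{t-j}$. The pair $(b,\lambda)$ is *safe* if $e_t\to0$ on every MDP and for every $\eta>0$.

The condition on $B_t$ says that, if the critic never changed, every step would go uphill.

With $b(w)=\sum_jb_jw^j$, define sequences $c$, $u$ and $\iota$ by

$$\sum_jc_jw^j=\frac{w\,b(w)}{1-\lambda w},\qquad \sum_ku_kw^k=\frac{1-\lambda w}{b(w)},\qquad \sum_k\iota_kw^k=\frac1{b(w)}.$$

Solving (1) gives $\pi_t=\operatorname{softmax}(\eta_tz_t)$, where the *scores* obey $z_0=0$ and $z_{t+1}=\lambda z_t+d_t$. Hence

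$$z_t=\sum_{j=1}^tc_jQ_{t-j},\qquad Q_t=\sum_{k=0}^{t+1}u_kz_{t+1-k}.\tag{2}$$

So $c$ builds scores from critics, and $u$ recovers critics from scores.

**Theorem 4.2 (The criterion).** *The pair $(b,\lambda)$ is safe if and only if*

$$c_j\ge0\ \text{ for all }j\ge1\qquad\text{and}\qquad u_k\ge0\ \text{ for all }k\ge2.\tag{$\star$}$$

This follows from the next three results.

**Why the criterion suffices** Under $(\star)$, the only coefficient in the expansion of $Q_t$ that can be negative multiplies $z_t$, the score for which $\pi_t$ was chosen. This prevents the actor from outperforming its best fixed action on the $c$-weighted history, up to a vanishing error. That property replaces monotone improvement in the proof. Let $N_t=c_1+\dots+c_t$ and $\iota_k^+=\max(\iota_k,0)$.

**Theorem 4.3 (Convergence with safe momentum).** *Assume $(\star)$, and run PMD($b$) with critics $\widehat Q_t$ such that $\|\widehat Q_t-Q_t\|_\infty\le\delta$. For $t\ge1$,*

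$$e_t\le\gamma\sum_{j=1}^t\frac{c_j}{N_t}\,e_{t-j}+\frac{L}{\eta N_t}\Big(\lambda^t+\gamma H\sum_{j=1}^tc_j\,\iota^+_{t+1-j}\Big)+2H\delta.\tag{3}$$

*Consequently $\limsup_te_t\le2H^2\delta$. If $\delta=0$, then $e_t\to0$ uniformly over all MDPs with given $\gamma$ and $|\mathcal A|$, at a linear rate when $\lambda<1$.*

(Proof in Appendix B.2.)

**Why the criterion is necessary** Discounting shrinks oscillations of the state values by a factor $\gamma$ as they pass into action values. A cycle can persist if the choice of actions enlarges them again. To measure this enlargement, consider a single action with values $x_t$ and scores $y_t$, related by

$$y_{t+1}=\lambda y_t+\sum_{j\ge0}b_jx_{t-j},\qquad t\in\mathbb Z.\tag{4}$$

A *probe* is an absolutely summable solution $(x,y)$ of (4) with $y_0=\max_ty_t$. Its *payoff* is $x_0-\kappa y_0$, where $\kappa=(1-\lambda)/b(1)$. This is the value of the action when its score peaks, relative to a constant action with the same score. Write $\operatorname{osc}x=\sup x-\inf x$. The *gain* $G$ of $(b,\lambda)$ is the supremum of the payoff differences between two probes with $\operatorname{osc}x\le1$.

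**Theorem 4.4 (Cycles from excess gain).** *Let $1/G<\gamma_0<1$. There are finite sets $\mathcal S,\mathcal A$ and constants $\epsilon,C,n>0$ with the following property. For every $\gamma\in[\gamma_0,1)$ and every $\eta\ge C(1-\gamma)$, there is an MDP on $\mathcal S,\mathcal A$ with discount factor $\gamma$ on which exact PMD($b$) satisfies*

$$e_t\ge\frac{\epsilon}{1-\gamma}\qquad\text{for all }t\ge n.$$

(Proof in Appendix B.3.)

**Proposition 4.5.** *If $(\star)$ fails, then $G>1$.*

(Proof in Appendix B.4.)

In particular, no fixed choice of $\eta$ rescues an unsafe method. It fails once $\gamma$ is close enough to one.

## 5 Case Studies

The statements in this section are proved in Appendix B.5.

### 5.1 Does PMD(+mom) Converge?

**Corollary 5.1.**

*(i) If $\gamma\big(1+\frac{\lambda^3}{1+\lambda}\big)>1$, then for every sufficiently large $\eta$ there is an MDP with discount factor $\gamma$ on which PMD(+mom) has $\liminf_te_t>0$.*

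*(ii) If $\lambda=1$ and $\gamma<2-\sqrt2$, then PMD(+mom) has $e_t\to0$ on every MDP and for every $\eta$.*

Part (i) covers $\gamma>2/3$ for constant steps, $\gamma\ge0.79$ for $\lambda=\gamma$, and $\gamma\ge0.84$ for $\lambda=\gamma^2$.

**An example** For $\lambda=1$, the following sequences of period six solve (4).

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| value $x^0$ | −10 | 2 | 2 | 2 | 2 | 2 |
| score $y^0$ | 0 | −22 | −8 | −6 | −4 | −2 |
| value $x^1$ | 3 | −3 | −3 | −3 | −3 | 9 |
| score $y^1$ | 0 | −3 | −12 | −15 | −18 | −21 |

Both values oscillate by 12, and both scores peak at $t=0$. Give a state six actions, where action $a$ carries one of the two sequences delayed by $a$. The actions are then selected in turn. The state's value can follow any pattern of $-10$ and $3$, so it oscillates by 13. For $\gamma>12/13$, mixtures of such states regenerate the action values.

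The entry $x^1_0=3$ is what optimism makes possible. Under plain PMD, a positive value would raise the score further, so the score could not peak there.

### 5.2 Can It Be Repaired?

Combine inertia $\beta$ and optimism $q$, both in $[0,1)$:

$$d_t=\beta d_{t-1}+Q_t-qQ_{t-1},\qquad d_{-1}=0.\tag{5}$$

**Corollary 5.2.** *The method (5) is safe if and only if $q\le\min(\lambda,\beta)$ or $q=\max(\lambda,\beta)$.*

**Implications** Up to a rescaling of $\eta$, the family contains three familiar methods.

- Heavy-ball momentum has $q=0$ and is always safe.
- Nesterov momentum has $q=\beta/(1+\beta)$ and is safe whenever $\lambda\ge1/2$.
- PMD(+mom) has $q=\lambda/(1+\lambda)$ and $\beta=0$. Adding inertia makes it safe exactly when $\beta\ge\lambda/(1+\lambda)$, so any $\beta\in[1/2,1)$ works for every $\lambda$.

### 5.3 Is Finite Memory Enough?

For $\lambda=1$, every filter can be written in inertial form, with $\beta_k=-b_0\iota_k$:

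$$d_t=b_0Q_t+\sum_{k=1}^t\beta_kd_{t-k}.$$

**Corollary 5.3.**

*(i) For $\lambda=1$, a filter is safe if and only if $\beta_1\ge\beta_2\ge\dots\ge0$. The only safe filters with finite support are those of plain PMD.*

*(ii) For $\lambda<1$, keeping only the last $\ell$ critics in the score of PMD is unsafe for every $\ell\ge2$.*

**Implications** With a constant step, even using the mean of the last two critics as the direction is unsafe. Part (ii) shows that, in our unregularized setting, no window of length at least two works for all discount factors.

## 6 Closing

Whether linear functional momentum keeps the unconditional convergence of PMD can be read off the signs of two power series. The test admits inertia, and admits optimism when enough inertia accompanies it. Natural next steps are adaptive step sizes, inexact inner loops, and the exact critical discount factor of PMD(+mom) in $[2-\sqrt2,\,2/3]$.

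## A Notation

| Symbol | Meaning |
|---|---|
| $b$, $B_t$, $\varrho$ | filter, its partial sums, its decay rate |
| $\eta$, $\lambda$ | initial step size, ratio $\eta_t/\eta_{t+1}$ |
| $z_t$ | scores, with $\pi_t=\operatorname{softmax}(\eta_tz_t)$ |
| $c$, $N_t$ | weights of past critics in the score, and their total |
| $u$, $\iota$ | coefficients of $(1-\lambda w)/b(w)$ and $1/b(w)$ |

We set $b_j=0$ for $j<0$, and $c_j=N_j=0$ for $j\le0$.

## B Proofs and Derivations

### B.1 Facts about filters

The definitions give $c_1=b_0>0$, $u_0=1/b_0>0$ and $N_t=\sum_{i<t}\lambda^{t-1-i}B_i$. Therefore, for $t\ge1$:

- if $\lambda<1$, then $c$ decays exponentially and $N_t\asymp1$;
- if $\lambda=1$, then $c_j=b(1)+O(\varrho^j)$ and $N_t\asymp t$.

**Lemma B.1.** *Suppose $u_k\ge0$ for all $k\ge2$. Then $\iota$ decays exponentially. If also $\lambda=1$, then $\iota_k\le0$ for $k\ge1$, and $b$ and $c$ are nonnegative.*

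*Proof.* On $[0,1)$ we have $b(w)=(1-w)\sum_tB_tw^t\ge\inf_tB_t>0$. Since $b$ is analytic for $|w|<1/\varrho$, the function $(1-\lambda w)/b(w)$ is analytic at every point of $[0,1]$. Pringsheim's theorem says that a power series with eventually nonnegative coefficients is singular at the positive point of its circle of convergence. So the radius of convergence of $u$ exceeds one.

Now $\iota_k=\sum_{i\le k}\lambda^{k-i}u_i$, which decays exponentially if $\lambda<1$. If $\lambda=1$, then $\sum_iu_i=0$, so $\iota_k=-\sum_{i>k}u_i$. This decays exponentially and is nonpositive for $k\ge1$. The identity $\iota_0b_j=-\sum_{k=1}^j\iota_kb_{j-k}$ for $j\ge1$ then gives $b\ge0$ by induction, and hence $c\ge0$. ∎

### B.2 Proof of Theorem 4.3

Equation (2) holds with $\widehat Q$ in place of $Q$. At each state, let $h(\pi)\in[0,L]$ be the KL divergence of $\pi$ from the uniform distribution, and put

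$$M_i=\max_\pi\ \langle\pi,z_i\rangle-h(\pi)/\eta_i.$$

The maximum is attained at $\pi_i$, and $M_0=0$. Thus

$$\langle\pi_t,z_i\rangle\le M_i+\lambda^ih(\pi_t)/\eta,\qquad\text{with equality for }i=t.\tag{6}$$

Pair the second identity in (2) with $\pi_t$. Only $u_1$ can be negative, and it multiplies $z_t$. So (6) applies to every term:

$$V_t-\delta\le\langle\pi_t,\widehat Q_t\rangle\le\sum_{k=0}^{t+1}u_kM_{t+1-k}+\iota_{t+1}h(\pi_t)/\eta.$$

Multiply this inequality at time $t-j$ by $c_j\ge0$, and sum over $1\le j\le t$. The generating functions of $c$ and $u$ have product $w$, and $M_0=0$, so the terms in $M$ sum to $M_t$. Define

$$W_t=\sum_{j=1}^t\frac{c_j}{N_t}V_{t-j},\qquad\zeta_t=\frac L{\eta N_t}\sum_{j=1}^tc_j\iota^+_{t+1-j}.$$

We have shown that $W_t\le M_t/N_t+\zeta_t+\delta$.

By (2), $z_t/N_t$ is within $\delta$ of $r+\gamma PW_t$. Also $\langle\pi_t,z_t\rangle\ge M_t\ge\max_az_t-L/\eta_t$. Hence

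$$\mathcal T_{\pi_t}W_t\ge W_t-\zeta_t-2\delta,\qquad\mathcal T_{\pi_t}W_t\ge\mathcal TW_t-\frac L{\eta_tN_t}-2\delta.$$

Insert both bounds into the identity

$$V_t=\mathcal T_{\pi_t}W_t+\sum_{i\ge1}(\gamma P_{\pi_t})^i\,(\mathcal T_{\pi_t}W_t-W_t),\tag{7}$$

where $P_{\pi_t}$ is the state transition matrix of $\pi_t$. Since $V^*-\mathcal TW_t\le\gamma\|V^*-W_t\|_\infty$ and $1+\gamma H=H$, this yields (3).

By Lemma B.1, the middle term of (3) is $O(1/t)$ if $\lambda=1$ and exponentially small if $\lambda<1$. The weights $c_j/N_t$ sum to one, and the weight on any fixed iterate tends to zero. As $e_t\le H$, we obtain $\limsup e_t\le\gamma\limsup e_t+2H\delta$. The supremum of $e_t$ over MDPs also satisfies (3), which gives uniformity.

Finally, let $\lambda<1$ and $\delta=0$. Choose $\omega<1$ so close to one that the middle term is $O(\omega^t)$ and $\gamma\sum_jc_j\omega^{-j}<\sum_jc_j$. Induction in (3), started at a large $t$, gives $e_t=O(\omega^t)$. ∎

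### B.3 Proof of Theorem 4.4

Fix $1/G<\sigma<\gamma_1<\gamma_0$. Steps 1–4 build an MDP with discount factor $\gamma_1$ and real rewards, and Step 5 normalizes it. We use that every $\xi\in\ell^1(\mathbb Z)$ generates a summable solution of (4):

$$x_t=\xi_t-\lambda\xi_{t-1},\qquad y_{t+1}=\sum_{j\ge0}b_j\xi_{t-j}.\tag{8}$$

**Step 1: periodic probes.** Take two probes with oscillation at most one whose payoffs differ by more than $1/\sigma$. Add to each a small positive multiple of the solution generated by $\xi_t=b_{-1-t}$. Its score is $\sum_jb_jb_{j-t}$, which tends to zero and, by Cauchy–Schwarz, has a unique positive maximum at $t=0$. Both probes now satisfy $y_0>\sup_{t\ne0}y_t$.

Replace each sequence $f$ by its periodization $\sum_{i\in\mathbb Z}f_{t+ip}$. This preserves (4), and for $|t|\le p/2$ it changes $f_t$ by at most $\sum_{|i|\ge p/2}|f_i|$. Take $p$ large, subtract the constant solution $(\kappa y_0,y_0)$ from each pair, and rescale both by a common factor. We obtain $p$-periodic solutions $(x^0,y^0)$ and $(x^1,y^1)$ with

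$$y^i_0=0>y^i_t\ \ (t\not\equiv0\bmod p),\qquad x_0^1-x_0^0=1,\qquad\operatorname{osc}x^i<\sigma.$$

**Step 2: the core.** Let $\mathcal A=\mathbb Z_p$. The *core states* are the vectors $s\in\{0,1\}^{\mathbb Z_p}$. Define

$$F_t(s,a)=x^{s_a}_{t-a},\qquad Y_t(s,a)=y^{s_a}_{t-a},\qquad v_t(s)=F_t(s,t)=x_0^0+s_t.$$

The unique maximizer of $Y_t(s,\cdot)$ is $a=t\bmod p$.

Fix $(s,a)$. Since $t\mapsto F_t(s,a)$ oscillates by less than $\sigma$, we can write $F_t(s,a)=R(s,a)+\sigma(x_0^0+\psi_t)$ with every $\psi_t\in(0,1)$. Let $K(\cdot|s,a)$ draw the coordinates of the next state independently, coordinate $t$ having mean $\psi_t$. Then $K$ has positive entries, and

$$F_t=R+\sigma Kv_t\qquad\text{for all }t.\tag{9}$$

So at discount $\sigma$, the policy that plays $t\bmod p$ everywhere has action values $F_t$. This is a cycle of the greedy dynamics. It remains to enter it from the uniform policy, and to keep it at a finite step size.

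**Step 3: entering the cycle.** By the *greedy run* we mean the policies $\bar\pi_t$ that are uniform on the maximizers of their own scores $\bar z_t$, computed by (2) from their critics $\bar Q_t$. In particular $\bar\pi_0$ is uniform.

*The target critics.* Let $Z_t=\sum_{j=1}^tc_jF_{t-j}$. By (4), $D_t=Z_t-Y_t$ satisfies $D_{t+1}=\lambda D_t+O(\varrho^t)$. If $\lambda<1$, then $D_t\to0$. If $\lambda=1$, then $D_t=D_\infty+O(\varrho^t)$, and subtracting $D_\infty/b(1)$ from the single term $F_0$ makes $D_t=O(\varrho^t)$.

In either case there is $n\ge1$ such that action $t\bmod p$ leads $Z_t$ by a fixed margin for all $t\ge n$. Since $c_1>0$ and $c$ is bounded, small successive perturbations of $F_0,\dots,F_{n-1}$ remove all ties at times $1,\dots,n-1$ and preserve a positive margin afterwards.

Call the modified sequence $F'_t$, and let $\bar\pi_t$ on the core be greedy for its scores. By (9), the defect

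$$f_t=F'_t-R-\sigma K\langle\bar\pi_t,F'_t\rangle$$

vanishes for $t\ge n$. We supply it through auxiliary states.

*Timers.* Add a terminal state of value zero and timer states $1,\dots,n$. Let $\tau>0$ be small and $J>0$ large.

- At timer 1, all actions terminate. Action 0 pays $J$, and the others pay $-J/(p-1)$.
- At timer $k\ge2$, action 0 pays nothing and leads to timer $k-1$. The others pay $J\gamma_1^{k-1}\tau^{n+1-k}$ and terminate.

Write $J\gamma_1^{k-1}g_k(t)$ for the value of timer $k$ at time $t$ of the greedy run. We claim that

$$0\le g_k(t)\le\tau^{n+1-k}\ \ (t<k),\qquad g_k(t)=1\ \ (t\ge k).\tag{10}$$

For $k=1$, the uniform policy has value zero, and afterwards action 0 leads by a positive multiple of $N_t$. Assume (10) for $k-1$. At time $t\ge1$, the lead of action 0 at timer $k$, divided by $J\gamma_1^{k-1}$, is

$$N_{t-k+1}-\tau^{n+1-k}N_t+O(\tau^{n+2-k}),$$

uniformly in $t$. For small $\tau$, this is negative when $t<k$. When $t\ge k$ it is at least a positive multiple of $N_t$, because $N_{t-k+1}\asymp N_t$. At $t=0$ the value is the average of the action values. This proves (10).

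*Wiring.* By (10), the sequences $g_k-1$ form a triangular basis of the sequences that vanish from time $n$ on. So $f_t(s,a)=\sum_k\alpha_k(s,a)(g_k(t)-1)$ for some coefficients $\alpha_k$. Choose a scalar $\bar\alpha$ such that all $\alpha'_k=\alpha_k+\bar\alpha$ are nonnegative.

Define an MDP $\mathcal M$ with discount factor $\gamma_1$ as follows. A core pair $(s,a)$ pays $R(s,a)-\sum_k\alpha'_k(s,a)$. It moves according to $K$ with probability $\sigma/\gamma_1$, moves to timer $k$ with probability $\alpha'_k(s,a)/(J\gamma_1^k)$, and otherwise terminates. These are valid probabilities for large $J$.

On the core, the Bellman equation of $\bar\pi_t$ reads

$$Q=R+\sigma K\langle\bar\pi_t,Q\rangle+f_t+\bar\alpha\sum_k(g_k(t)-1).$$

Its solution is

$$\bar Q_t=F'_t+\frac{\bar\alpha}{1-\sigma}\sum_k(g_k(t)-1).$$

The added term is a scalar, so it does not affect the ranking of actions. Hence $(\bar\pi_t)$ is the greedy run on $\mathcal M$, and $\bar Q_t=F_t$ on the core for $t\ge n$.

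Identical actions always have equal scores, and we count them as one. With this convention there is $m>0$ such that, for all $t\ge1$, the best action leads by at least $m$ on the core and by at least $m\max(1,N_t)$ at the timers.

**Step 4: finite step sizes.** Let $\nu>0$ be small. Implied constants below do not depend on $\nu$, $\eta$ or $t$. Action values are Lipschitz in the policy and in the transition kernel.

*Case $\lambda<1$.* Suppose $\|\pi_i-\bar\pi_i\|_\infty\le\nu$ for all $i<t$. Since $c$ is summable, $z_t-\bar z_t=O(\nu)$, so the margins remain at least $m/2$. Then $\|\pi_t-\bar\pi_t\|_\infty=O(e^{-\eta m/2})\le\nu$ for large $\eta$. By induction, this holds for all $t$.

*Case $\lambda=1$.* Errors now accumulate in the scores, so we retune $K$ to cancel their drift. Fix $\omega\in(\varrho,1)$. Let $\mathcal X$ be the set of pairs $(\pi,\mu)$ of policy sequences such that:

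- $\mu$ is $p$-periodic, plays action 0 at the timers, and has $\|\mu_t-\bar\pi_t\|_\infty\le\nu$ for $t\ge n$;
- $\|\pi_t-\bar\pi_t\|_\infty\le\nu$ for $t<n$, and $\|\pi_t-\mu_t\|_\infty\le\nu\omega^t$ for $t\ge n$.

This set is nonempty, convex, and compact in the product topology.

Let $U$ be the matrix with columns $\mathbf 1,v_0,\dots,v_{p-1}$. It has full column rank, because $v_t(s)=x_0^0+s_t$. Given $\mu$, form $U_\mu$ by replacing each $v_t$ with $\langle\mu_t,F_t\rangle=v_t+O(\nu)$, and set

$$K_\mu=K+K(U-U_\mu)(U_\mu^\top U_\mu)^{-1}U_\mu^\top.$$

Then $K_\mu U_\mu=KU$ and $K_\mu=K+O(\nu)$. So $K_\mu$ has unit row sums and positive entries, and (9) becomes $F_t=R+\sigma K_\mu\langle\mu_t,F_t\rangle$.

Let $\mathcal M_\mu$ be $\mathcal M$ with $K_\mu$ in place of $K$. In $\mathcal M_\mu$ we have exactly $Q_{\mu_t}=\bar Q_t$ for $t\ge n$. Therefore $E_t=Q_{\pi_t}-\bar Q_t$ is $O(\nu\omega^t)$ for all $t\ge0$. Since $c_j=b(1)+O(\varrho^j)$, the scores $z_t=\sum_{j=1}^tc_jQ_{\pi_{t-j}}$ satisfy

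$$z_t-\bar z_t=b(1)\sum_{i\ge0}E_i+O(\nu\omega^t)=O(\nu).$$

For small $\nu$, they retain at least half of every margin. On the core they have the form $z_t=Y_t+\Gamma+O(\omega^t)$, where $\Gamma=\Gamma(\pi,\mu)$ does not depend on $t$. Letting $t\to\infty$ along residue classes shows that $Y_t+\Gamma$ also has margin at least $m/2$.

Map $(\pi,\mu)$ to $(\pi',\mu')$, where

$$\pi'_t=\operatorname{softmax}(\eta z_t),\qquad\mu'_t=\operatorname{softmax}\big(\eta(Y_t+\Gamma)\big)\ \text{ on the core}.$$

Off the core, $\mu'_t$ equals $\bar\pi_n$.

Consider the convex set of score vectors in which a given action leads by at least $m/2$. On this set, $\operatorname{softmax}(\eta\,\cdot)$ is within $O(e^{-\eta m/2})$ of that action and has Lipschitz constant $O(\eta e^{-\eta m/2})$. At the timers, $\pi'_t-\bar\pi_t=O(e^{-\eta mN_t/2})$ for $t\ge1$, with $N_t\asymp t$. Also $\pi'_0=\bar\pi_0$. So for large $\eta$ the map sends $\mathcal X$ into itself. It is continuous, because the series $\sum_iE_i$ converges uniformly on $\mathcal X$.

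By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At such a point, $\pi$ is precisely the run of PMD($b$) on $\mathcal M_\mu$.

*The gap.* In both cases, $V_t=v_t+O(\nu)$ on the core for $t\ge n$. At a state with $s_t=0$ and $s_{t+1}=1$,

$$V^*(s)-V_t(s)\ge V_{t+1}(s)-V_t(s)\ge\tfrac12.$$

**Step 5: normalization.** Let $\tilde r$ and $\tilde Q_\pi$ denote the rewards and action values of the MDP from Step 4. The rewards do not depend on the step size. Choose $\epsilon>0$ with $4\epsilon\|\tilde r\|_\infty\le\gamma_0-\gamma_1$.

Given $\gamma\ge\gamma_0$, set every old reward to $1/2$, and add two absorbing states with rewards 1 and 0. An old pair $(s,a)$ follows its old transition with probability $\gamma_1/\gamma$. Otherwise it moves to one of the new states, and the probability of the first exceeds that of the second by $4\epsilon\tilde r(s,a)/\gamma$. The choice of $\epsilon$ makes this possible.

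The Bellman equation gives $Q_\pi=H/2+2\epsilon H\tilde Q_\pi$ on the old states. A run with step size $\eta$ therefore reproduces the old run with step size $2\epsilon H\eta$. Step 4 applies to the latter whenever $\eta\ge C(1-\gamma)$ for a suitable $C$, and then $e_t\ge\epsilon H$ for $t\ge n$. ∎

### B.4 Proof of Proposition 4.5

**The dip.** In (8), take $\xi_t=-\theta^t$ for $t\ge0$ and zero otherwise, with $\theta\in(\varrho,1)$ close to one. Then $y_t=0$ for $t\le0$, and for $t\ge0$,

$$y_{t+1}=-\theta^t\sum_{j\le t}b_j\theta^{-j}\le-\tfrac12\theta^t\inf_iB_i.$$

The inequality holds because $\sum_j|b_j|(\theta^{-j}-1)\to0$ as $\theta\to1$. Also $x_t=0$ for $t<0$, $x_0=-1$, and $x_t=(\lambda-\theta)\theta^{t-1}\in[-1,1-\theta]$ for $t\ge1$.

This probe, the *dip*, has payoff $-1$ and oscillation at most $2-\theta$. After rescaling, we have probes of oscillation at most one whose payoffs tend to $-1$.

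**Case 1: $u_k<0$ for some $k\ge2$.** By the above, it suffices to find one probe with positive payoff. Take $\xi_t=-\iota_{t+k}$ for $-k\le t\le0$, and zero otherwise. Since $\iota$ inverts $b$, we get $y_{1-k}=-1$ and $y_t=0$ for all other $t\le1$. In particular $y_0=0$. Moreover,

$$x_0=-(\iota_k-\lambda\iota_{k-1})=-u_k>0,\qquad y_t=O(\varrho^t)\ \ (t\ge2).$$

Add a large multiple of the dip delayed by one step. This makes $y_t\le0$ for $t\ge2$, and changes neither $x_0$ nor $y_t$ for $t\le1$. The result is a probe with payoff $-u_k>0$, so $G>1$.

**Case 2: $u_k\ge0$ for all $k\ge2$, but some $c_j<0$.** Lemma B.1 forces $\lambda<1$, so $\kappa>0$ and $c$ is summable. Let $j$ minimize $c_j$. Add to the dip the solution $x_t=-\mathbf 1\{t=-j\}$, $y_t=-c_{t+j}$. The sum has $y_t\le|c_j|=y_0$, oscillation at most $2-\theta$, and payoff $-1-\kappa|c_j|$. Comparing it with the zero probe and letting $\theta\to1$ gives $G\ge1+\kappa|c_j|$. ∎

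### B.5 Proofs for Section 5

**Corollary 5.1(i).** Here $b(w)=(1+\lambda)(1-qw)$ with $q=\lambda/(1+\lambda)$, and $\kappa=1-\lambda$. For $\theta\in(0,1)$, set

$$x_{-1}=1,\qquad x_t=qx_{t-1}+(\theta-\lambda)\theta^t,\qquad y_t=(1+\lambda)\theta^t\qquad(t\ge0),$$

with all earlier terms zero. This solves (4) and is a probe. Since $q\le\min(\lambda,1/2)$, induction gives $-2(1-\theta)\le x_t\le1$. The payoff is $q+\theta-\lambda-(1-\lambda^2)$, which tends to $\lambda^3/(1+\lambda)$ as $\theta\to1$. Together with the dip, this gives $G\ge1+\lambda^3/(1+\lambda)$. Apply Theorem 4.4 with $\gamma_0=\gamma$. ∎

**Corollary 5.1(ii).** Now $(c_1,c_2,\dots)=(2,1,1,\dots)$ and $N_t=t+1$. We use $M_t$ and $W_t$ from Appendix B.2. Pair $2Q_i=z_{i+1}-z_i+Q_{i-1}$ with $\pi_i$. By (6) and $Q_{i-1}(s,a)\le V^*(s)$,

$$2V_i\le M_{i+1}-M_i+V^*.$$

Sum over $i<t$ and use $M_t\le N_t\mathcal TW_t$. This gives $2W_t\le\mathcal TW_t+V^*+O(1/t)$, so

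$$W_t-\mathcal TW_t\le\tfrac12(V^*-\mathcal TW_t)+O(1/t)\le\tfrac\gamma2\|V^*-W_t\|_\infty+O(1/t).$$

As before, $\mathcal T_{\pi_t}W_t\ge\mathcal TW_t-L/(\eta N_t)$. Then (7) yields

$$e_t\le\big(\gamma+\tfrac12\gamma^2H\big)\|V^*-W_t\|_\infty+O(1/t).$$

The factor is below one exactly when $\gamma<2-\sqrt2$. The limit superior argument of Appendix B.2 finishes the proof. ∎

**Corollary 5.2.** Here $b(w)=(1-qw)/(1-\beta w)$. Its partial sums move monotonically from $1$ to $(1-q)/(1-\beta)>0$, so it is a filter. For $k\ge2$, with $0^0=1$,

$$u_k=q^{k-2}(q-\lambda)(q-\beta).$$

These are all nonnegative if and only if $q$ is not strictly between $\lambda$ and $\beta$.

The generating function of $c$ is $w(1-qw)/\big((1-\lambda w)(1-\beta w)\big)$. If $q\le\max(\lambda,\beta)$, pairing $1-qw$ with the corresponding denominator factor shows that $c\ge0$. If $q>\max(\lambda,\beta)$, the series vanishes at the positive point $1/q$ inside its disc of convergence, so some $c_j$ is negative. Apply Theorem 4.2. ∎

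**Corollary 5.3.** For (i), we have $u_k=(\beta_{k-1}-\beta_k)/b_0$ when $k\ge2$. So the second half of $(\star)$ says that $(\beta_k)$ is nonincreasing. By Lemma B.1, this implies $\beta_k\ge0$, $b\ge0$ and $c\ge0$. In that case $b_j=\sum_{k=1}^j\beta_kb_{j-k}\ge\beta_1b_{j-1}$ for $j\ge1$. Finite support therefore forces $\beta_1=0$, and hence all $\beta_k=0$.

For (ii), the truncated score has $c_j=\lambda^{j-1}$ for $1\le j\le\ell$ and zero afterwards. Its filter is $b(w)=1-\lambda^\ell w^\ell$. For $\ell\ge2$ this gives $u_{\ell+1}=-\lambda^{\ell+1}<0$, so $(\star)$ fails. ∎
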